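# Weak Coloring Numbers and the Approximate Realizability of Graphs at Bounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

So and Ye used semidefinite programming (SDP) to realize 3-realizable graphs approximately, as part of a search for graph families that can be realized efficiently in low dimension. We ask which sparse graphs can be realized in a dimension independent of their size, when the edge lengths have bounded ratio and may be distorted by a factor $1+\epsilon$. For the class of all graphs whose weak coloring numbers are bounded by a function $f(r)\ge 6r$, this is possible for every ratio and every $\epsilon$ if and only if $\inf_r (\ln f(r))/r=0$. In that case, given suitable vertex orders, an SDP solution can be rounded in polynomial time. The result is exact when the lengths are strictly feasible with a fixed margin. We also show that bounded expansion alone guarantees no fixed improvement on the Johnson–Lindenstrauss bound. For every $g(n)=o(\log n)$, some class of bounded expansion needs dimension greater than $g(n)$ for infinitely many $n$, at constant distortion and bounded aspect ratio.

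## 1 Introduction

In the Graph Realization problem we must place the vertices of a graph in $\mathcal R^d$ so that each edge has a prescribed length. SDP solves the problem to any accuracy when $d$ is unrestricted, so the difficulty lies in lowering the dimension afterwards. Belk and Connelly [4, 5] call a graph *$d$-realizable* if the dimension can always be lowered to $d$, and they characterized these graphs for $d\le3$. So and Ye [23] made the case $d=3$ algorithmic, under a strict feasibility assumption. They also raised the broader problem of identifying graph families for which low-dimensional realizations can be computed efficiently.

Exact realizability for all lengths is very restrictive. Graphs of treewidth $d$ are $d$-realizable, and $O(\sqrt{|E|})$ dimensions always suffice [3], but no fixed dimension serves even the planar graphs [18, 20]. If each length may be distorted by a factor $1+\epsilon$, then the Johnson–Lindenstrauss lemma [15] gives dimension $O(\epsilon^{-2}\log n)$ for every graph on $n$ vertices. Schechtman and Shraibman [21] studied whether sparse graphs can do better. Jain and Tu [14] recently showed that graphs of maximum degree three cannot. Their examples use very short edges to imitate a complete graph, and they ask what happens when the aspect ratio is bounded.

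Bounding the aspect ratio changes which graphs should be regarded as sparse. A long path can now bend freely, so only dense structures that are joined by *short* paths seem to be obstacles. The classes without such structures are the classes of *bounded expansion* [19]. They are exactly the classes in which the weak coloring number $\mathrm{wcol}_r$ is bounded by a function of $r$ [25]. It is therefore natural to expect that every such class can be approximately realized in bounded dimension.

### 1.1 Our Contribution

We show that this expectation is false, and we determine which bounds on the weak coloring numbers do suffice. For a function $f$ from the positive integers to themselves, put
$$\mathcal W(f)=\{G:\ \mathrm{wcol}_r(G)\le f(r)\text{ for all }r\ge1\},\qquad \lambda(f)=\inf_{r\ge1}\frac{\ln f(r)}{r}.$$
We always assume that $f(r)\ge6r$, which leaves room for long paths. The remaining terms are defined in Section 2. In particular, the *margin* is a quantitative form of strict feasibility.

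**Theorem 1.1.** *Let $f(r)\ge 6r$ for all $r$. The following are equivalent.*

*(a) $\lambda(f)=0$.*

*(b) For all $\epsilon>0$ and $\Phi\ge1$ there is a $d$ such that every $G\in\mathcal W(f)$, with any feasible lengths of aspect ratio at most $\Phi$, has a realization of distortion $1+\epsilon$ in $\mathcal R^d$.*

*(c) For every $\mu>0$ there is a $d$ such that every $G\in\mathcal W(f)$, with any lengths of margin $\mu$, has an exact realization in $\mathcal R^d$.*

*(d) There is a $D$ such that, for every $\Phi$, the conclusion of (b) holds with distortion $D$.*

*If $\lambda(f)=0$, the realizations in (b) and (c) can be found in polynomial time in the real-number model, given vertex orders that attain the bounds $f(r)$. If $\lambda(f)>0$, then for every $D$ there are arbitrarily large graphs in $\mathcal W(f)$, with lengths of a fixed margin, for which distortion $D$ requires dimension $\Omega(\log^* n)$. The margin and the implied constant may depend on $f$ and $D$.*

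The weak coloring numbers grow polynomially in every proper minor-closed class [13], and in intersection graphs of balls with bounded overlap in a fixed dimension [8]. The positive statements therefore apply to these classes. For planar graphs we obtain exact realizations of lengths of margin $\mu$ in dimension $O(\mu^{-3}\log^3(2/\mu))$.

When $f$ grows faster, the failure is much more severe.

**Theorem 1.2.** *For every function $g(n)=o(\log n)$ there is a class of bounded expansion with the following property. For every $D\ge1$ there is a $\mu>0$ such that the class contains arbitrarily large graphs, with lengths of margin $\mu$, for which distortion $D$ requires dimension greater than $g(n)$. Here $n$ is the number of vertices. The lengths take only two values, and their ratio is at most $\mu^{-1/2}$.*

For inner products, we determine up to a constant factor the error that no bounded dimension can remove. Let $\epsilon^*(f)$ be the infimum of those $\epsilon$ for which there is a $d$ such that all graphs in $\mathcal W(f)$ are $(d,\epsilon)$-realizable (Definition 2.2).

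**Theorem 1.3.** *There is an absolute constant $c>0$ such that, whenever $f(r)\ge6r$ for all $r$,*
$$c\min\{1,\lambda(f)^2\}\ \le\ \epsilon^*(f)\ \le\ 72\min\{1,\lambda(f)^2\}.$$

The upper bounds come from a Cholesky factorization in which each column is damped exponentially with the distance from its pivot. The part removed is returned to the residual. Similar cutoffs are familiar from the study of spaces of subexponential growth [24]. We pass from lengths to inner products with the Gaussian kernel, as is done in [2, 10].

The lower bounds rest on Kalton's theorem that Lipschitz maps from interlacing graphs into a reflexive space concentrate [16]. We prove the finite, averaged Euclidean form that we need. From it we build an ordered graph in which an early vertex predicts the position of a much later one, before any vertex near the later one has appeared. An adversary can use this prediction to choose conflicting edges, and it chooses them so early that the graph of all its possible choices is still sparse. Putting all choices into one graph is an old device, used for instance for triangle-free graphs of large chromatic number [7]. Related Ramsey arguments give the $\log^*$ lower bounds in differential privacy [1, 6].

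### 1.2 Outline of the Paper

Section 2 collects the definitions and the standard facts that we use. Section 3 gives the rounding algorithm. Section 4 constructs the ordered graph. Section 5 turns it into hard instances and completes the proofs of the three theorems. Section 6 discusses the limits of the results.

## 2 Preliminaries

Graphs are finite and simple, and $[N]=\{1,\dots,N\}$. Running times count real arithmetic operations and evaluations of elementary functions.

**Definition 2.1.** Let $G=(V,E)$ have positive edge lengths $\ell_{uv}$, the largest being $\ell_{\max}$.

- The lengths are *feasible* if there are points $p_v$ in some Euclidean space with $\|p_u-p_v\|=\ell_{uv}$ for all $uv\in E$.
- Their *aspect ratio* is $\ell_{\max}/\min\ell_{uv}$.
- They have *margin* $\mu>0$ if the numbers $\ell_{uv}^2-\mu\ell_{\max}^2$ are the squared edge lengths of some configuration.
- Points $q_v$ form a *realization of distortion $D$* if $\ell_{uv}\le\|q_u-q_v\|\le D\ell_{uv}$ for all $uv\in E$.

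Lengths of margin $\mu$ have aspect ratio at most $\mu^{-1/2}$. They are feasible, since we may add a regular simplex in new coordinates. Having some positive margin is equivalent to having an affinely independent realization, which is the strict feasibility condition of [23].

The next notion is an approximate version of the Gram dimension of [18].

**Definition 2.2.** A graph $G$ is *$(d,\epsilon)$-realizable* if, for all vectors $x_v$ of norm at most 1 in any Euclidean space, there are $y_v\in\mathcal R^d$ with
$$\|y_v\|=\|x_v\|\quad(v\in V),\qquad |\langle y_u,y_v\rangle-\langle x_u,x_v\rangle|\le\epsilon\quad(uv\in E).$$

**Definition 2.3** (Kierstead and Yang [17])**.** Fix a linear order on $V$. Let $W_r(w)$ be the set of vertices $v$ for which some path from $w$ to $v$ has at most $r$ edges and has $v$ as its smallest vertex. In particular, $w\in W_r(w)$. The *weak coloring number* $\mathrm{wcol}_r(G)$ is the minimum of $\max_w|W_r(w)|$ over all orders.

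If $|W_r(w)|\le K$ for all $w$, then greedy coloring along the order uses at most $K$ colors and gives each $w$ a color different from those of the other members of $W_r(w)$. We call this a *weak $r$-coloring*.

**Fact 2.1.** *The following results are known.*

*(a) (Zhu [25]) A class has bounded expansion if and only if $\mathrm{wcol}_r$ is bounded on it for each $r$.*

*(b) (Schoenberg [22]) For Euclidean points $p_v$ and $\tau>0$, the matrix with entries $\exp(-\tau\|p_u-p_v\|^2)$ is positive semidefinite.*

*(c) (Hilbert's inequality [11]) For real sequences $a,b$, we have $\big|\sum_{i\ne j}a_ib_j/(j-i)\big|\le\pi\|a\|_2\|b\|_2$.*

*(d) (Erdős and Rado [9]) For all $s,q,h$ there is a $J$ with $\log^*J=O(s+\log^*(qh))$ such that every $q$-coloring of the $s$-subsets of $[J]$ is constant on the $s$-subsets of some $h$-element set.*

*(e) (Expanders; see [12]) There are constants $\Delta_0,\kappa\ge1$ such that every finite set carries a graph of maximum degree at most $\Delta_0$ with the following property. If its vertices are placed in a Euclidean space with all edges of length at most $\delta$, then their average distance from their centroid is at most $\kappa\delta$.*

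Part (e) follows from the spectral gap and the Cauchy–Schwarz inequality.

## 3 Rounding the Semidefinite Program

### 3.1 A Damped Cholesky Factorization

**Theorem 3.1.** *Let $K\ge\max\{r,3\}$ be an integer, and suppose that $\mathrm{wcol}_r(G)\le K$. Then $G$ is $\big(K,\,72(\ln K/r)^2\big)$-realizable. Given the vectors $x_v$ and an order attaining the bound, the vectors $y_v$ can be computed in polynomial time.*

*Proof.* If $(\ln K)/r\ge1/6$, the permitted error is at least 2, and $y_v=\|x_v\|e_1$ will do. Otherwise $r>6$. Put
$$R=\lfloor (r-1)/2\rfloor\ge r/4,\qquad \delta=\frac{3\ln K}{2R}\le\frac{6\ln K}{r}<1.$$
Define $\phi(t)=\frac\pi2e^{-\delta t}$ for $t\le R$, and $\phi(t)=0$ for $R<t\le\infty$. Let $\rho_v(w)$ be the distance from $v$ to $w$ in the subgraph induced by the vertices $\ge v$, with $\rho_v(w)=\infty$ for $w<v$. Thus $\rho_v(w)\le t$ if and only if $v\in W_t(w)$.

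We maintain residual vectors $h_w$, initially equal to $x_w$, and coefficients $\xi_{wv}$, initially zero. We process the vertices $v$ in increasing order. If $h_v=0$, we do nothing. Otherwise we let $z=h_v/\|h_v\|$, and for every $w$ we set
$$c_w=\langle h_w,z\rangle,\qquad \phi_w=\phi(\rho_v(w)),$$
$$\xi_{wv}=c_w\sin\phi_w,\qquad h_w\leftarrow h_w-(1-\cos\phi_w)\,c_wz.$$
Since $\phi_v=\pi/2$, this step makes $h_v$ zero, and $h_v$ stays zero afterwards.

Consider the quantity $S_{uw}=\langle h_u,h_w\rangle+\sum_v\xi_{uv}\xi_{wv}$. It starts at $\langle x_u,x_w\rangle$ and ends at $\sum_v\xi_{uv}\xi_{wv}$. Step $v$ changes it by
$$-c_uc_w\big(1-\cos(\phi_u-\phi_w)\big).\tag{3.1}$$
In particular, $S_{ww}$ never changes. Hence $|c_w|\le1$ at every step, and $\sum_v\xi_{wv}^2\le1$.

Now let $uw$ be an edge. If $u<v$ or $w<v$, then (3.1) is zero. Otherwise $\rho_v(u)$ and $\rho_v(w)$ are equal or consecutive, so (3.1) can be non-zero in only two cases.

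*Case 1: the distances are $t$ and $t+1\le R$.* Here $(\phi_u-\phi_w)^2=2(\cosh\delta-1)\phi_u\phi_w$. Since $\delta<1$, and since $\phi\le\frac\pi2\sin\phi$ on $[0,\pi/2]$, we get
$$1-\cos(\phi_u-\phi_w)\le\tfrac{\pi^2}{4}(\cosh\delta-1)\sin\phi_u\sin\phi_w\le\tfrac32\delta^2\sin\phi_u\sin\phi_w.$$
Thus (3.1) has absolute value at most $\frac32\delta^2|\xi_{uv}\xi_{wv}|$. By the Cauchy–Schwarz inequality, all such steps together contribute at most $\frac32\delta^2\le54(\ln K/r)^2$.

*Case 2: the distances are $R$ and $R+1$.* Here (3.1) has absolute value at most $\frac12\phi(R)^2=\frac{\pi^2}{8}K^{-3}$. Moreover $v\in W_{R+1}(u)$, so there are at most $K$ such steps. Together they contribute at most $2K^{-2}\le2(\ln K/r)^2$.

The vectors $(\xi_{wv})_{v\in V}$ therefore have the required norms and inner products, and the vector of $w$ is supported on $W_R(w)$. To place them in $\mathcal R^K$, take a weak $r$-coloring $\chi$ and put $y_w=\sum_v\xi_{wv}e_{\chi(v)}$.

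Let $u,w$ be equal or adjacent, and let $a<b$ belong to $W_R(u)\cup W_R(w)$. Then $a$ and $b$ are joined by a walk with at most $2R+1\le r$ edges, all of whose vertices are $\ge a$. Hence $a\in W_r(b)$ and $\chi(a)\ne\chi(b)$. It follows that $\langle y_u,y_w\rangle=\sum_v\xi_{uv}\xi_{wv}$. ∎

### 3.2 From Inner Products to Lengths

**Proposition 3.1.** *Let $0<\eta\le1$, and let $G$ be $(d,\eta^2/32)$-realizable. Suppose that the numbers $t_{uv}\in[0,1]$ are the squared edge lengths of some configuration. Then there are $q_v\in\mathcal R^d$ with $\big|\|q_u-q_v\|^2-t_{uv}\big|\le\eta$ for all $uv\in E$. They can be computed in polynomial time with one call to a procedure for Definition 2.2.*

*Proof.* Consider the semidefinite system
$$|X_{uu}+X_{vv}-2X_{uv}-t_{uv}|\le\eta/2\quad(uv\in E),\qquad X_{vv}\le n^2+1\quad(v\in V),\qquad X\succeq0.$$
Take a configuration with squared lengths $t_{uv}$, translate each component so that it meets the origin, and let $X_0$ be the Gram matrix. The feasible region contains a ball of radius $\Omega(\eta)$ around $X_0+(\eta/8)I$, so a feasible point can be found in polynomial time. Factor it to obtain points $p_v$.

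Let $\tau=\eta/8$. By Fact 2.1(b), there are unit vectors $x_v$ with $\langle x_u,x_v\rangle=\exp(-\tau\|p_u-p_v\|^2)$. Obtain $y_v\in\mathcal R^d$ from Definition 2.2, and put $q_v=y_v/\sqrt{2\tau}$.

For an edge $uv$, write $t=\|p_u-p_v\|^2\le2$. The number $\|q_u-q_v\|^2=(1-\langle y_u,y_v\rangle)/\tau$ is within $\eta/4$ of $(1-e^{-\tau t})/\tau$. That number is within $\tau t^2/2\le\eta/4$ of $t$, and $t$ is within $\eta/2$ of $t_{uv}$. ∎

### 3.3 Removing the Error

A margin lets us cancel the remaining error in a few more coordinates.

**Proposition 3.2.** *Let $\mathrm{wcol}_2(G)\le K$, and suppose that $|\theta_{uv}|\le\nu/K$ for all $uv\in E$. Then there are $z_v\in\mathcal R^{K(K+1)/2}$ with $\|z_v\|^2=\nu$ for all $v$ and $\langle z_u,z_v\rangle=\theta_{uv}$ for all $uv\in E$.*

*Proof.* Take a weak 2-coloring with $K$ colors. It is a proper coloring. If $v$ has two neighbors $u<u'$ of the same color, then $v<u$, for otherwise $u\in W_2(u')$. So in the subgraph induced by any two colors, a vertex of degree at least two precedes all its neighbors. No two such vertices are adjacent, and hence this subgraph is a forest of stars.

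Use one coordinate for each pair of colors. In that coordinate, the center $u$ of each star gets $\sqrt{\nu/K}$, a leaf $v$ adjacent to $u$ gets $\theta_{uv}\sqrt{K/\nu}$, and all other vertices get zero. The two ends of an edge can both be non-zero only in the coordinate of their own pair of colors, so the inner products are correct.

Each squared norm is now at most $\nu$. Raise it to exactly $\nu$ by using one further coordinate for each color. This changes no inner product on an edge. ∎

**Corollary 3.1.** *If $\lambda(f)=0$, then statements (b) and (c) of Theorem 1.1 hold, with the stated running time.*

*Proof.* By Theorem 3.1 with $K=f(r)$, for each $\eta$ there is a $d$ such that all graphs in $\mathcal W(f)$ are $(d,\eta^2/32)$-realizable. Scale the lengths so that $\ell_{\max}=1$.

For (b), assume $\epsilon\le1$ and apply Proposition 3.1 with $t_{uv}=\ell_{uv}^2$ and $\eta=\epsilon/(2\Phi^2)$. Each squared length is preserved within a factor $1\pm\epsilon/2$. After rescaling, the distortion is at most $1+\epsilon$.

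For (c), apply Proposition 3.1 with $t_{uv}=\ell_{uv}^2-\mu$ and $\eta=\mu/f(2)$. Then apply Proposition 3.2 with
$$K=f(2),\qquad \nu=\mu/2,\qquad \theta_{uv}=\tfrac12\big(\|q_u-q_v\|^2-t_{uv}\big).$$
The points $(q_v;z_v)$ have squared edge lengths $\|q_u-q_v\|^2+\mu-2\theta_{uv}=\ell_{uv}^2$. ∎

If $f$ is a polynomial, we may take $r=O(\eta^{-1}\log(2/\eta))$. Planar graphs have $\mathrm{wcol}_r=O(r^3)$ [13], which gives the bound stated in Section 1.1.

## 4 An Ordered Graph with a Long Memory

Fix $k\ge2$. A set $T$ of $2k$ integers splits into its lower and upper halves, $T^{\rm lo}$ and $T^{\rm hi}$. It also splits into the sets $T^{\rm odd}$ and $T^{\rm even}$ of its elements in odd and even positions. The first two sets are separated, while the last two interlace. The following averaged form of Kalton's phenomenon [16] says that inner products can hardly favor interlacing pairs over separated ones.

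**Proposition 4.1.** *There is a non-empty list $T_1,\dots,T_m$ of $2k$-element sets of integers, possibly with repetitions and with $\log^*m=O(k)$, such that every map $\psi$ from $k$-element sets into a Euclidean unit ball satisfies*
$$\frac1m\sum_{t=1}^m\langle\psi(T_t^{\rm lo}),\psi(T_t^{\rm hi})\rangle\ \ge\ \frac1m\sum_{t=1}^m\langle\psi(T_t^{\rm odd}),\psi(T_t^{\rm even})\rangle-\frac1k.$$

*Proof.* Let $\gamma=1/(4k^3)$ and $h=\lceil e^{1+\pi/\gamma}\rceil$. A *pattern* is a $k$-subset $P$ of $[2k]$. Let $T_P$ be the set of elements of $T$ whose positions lie in $P$, and put
$$\psi_P(T)=\langle\psi(T_P),\psi(T\setminus T_P)\rangle.$$

We first fix $\psi$ and find a single good set $T$. Color each $2k$-subset $T$ of $[J]$ by the list of all the values $\psi_P(T)$, rounded to multiples of $\gamma$. There are at most $(2/\gamma+1)^{4^k}$ colors. By Fact 2.1(d), we may choose $J$ independently of $\psi$, with $\log^*J=O(k)$, so that there is a homogeneous set $U$ of size $2k+h$. Thus there are numbers $\alpha_P$ with $|\psi_P(T)-\alpha_P|\le\gamma$ for all $2k$-subsets $T$ of $U$.

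Suppose that $s\in P$ and $s+1\in[2k]\setminus P$, and obtain $P'$ from $P$ by replacing $s$ with $s+1$. Fill positions $1,\dots,s-1$ with the smallest elements of $U$, and positions $s+2,\dots,2k$ with the largest. Let $A$ consist of those of these elements whose positions lie in $P$, and let $B$ consist of the others. Choose $u_1<\dots<u_h$ among the unused elements of $U$.

The inner product $\langle\psi(A\cup\{u_i\}),\psi(B\cup\{u_j\})\rangle$ is within $\gamma$ of $\alpha_P$ when $i<j$, and within $\gamma$ of $\alpha_{P'}$ when $i>j$. Applying Fact 2.1(c) in each coordinate, and then the Cauchy–Schwarz inequality, gives
$$\Big|\sum_{i\ne j}\frac{\langle\psi(A\cup\{u_i\}),\psi(B\cup\{u_j\})\rangle}{j-i}\Big|\le\pi h.$$
Since $\sum_{i<j}1/(j-i)\ge h(\ln h-1)$, we conclude that
$$|\alpha_P-\alpha_{P'}|\le2\gamma+\frac{\pi}{\ln h-1}\le3\gamma.$$

The pattern $\{1,\dots,k\}$ becomes $\{1,3,\dots,2k-1\}$ after $\binom k2$ such replacements. Hence every $2k$-subset $T$ of $U$ satisfies
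$$\langle\psi(T^{\rm lo}),\psi(T^{\rm hi})\rangle-\langle\psi(T^{\rm odd}),\psi(T^{\rm even})\rangle\ \ge\ -3\gamma\binom k2-2\gamma\ \ge\ -\frac1{2k}.\tag{4.1}$$

The left side of (4.1) is linear in the Gram matrix of $\psi$ on the $k$-subsets of $[J]$, and these Gram matrices form a compact convex set. By the minimax theorem, there is one probability distribution on the $2k$-subsets of $[J]$ under which (4.1) holds in expectation for every $\psi$.

Finally, let $m=4k\binom{J}{2k}$. Round the probabilities up or down to multiples of $1/m$, keeping their sum equal to 1. The total change is at most $1/(4k)$, and the left side of (4.1) is at most 2 in absolute value. The expectation therefore changes by at most $1/(2k)$. ∎

We now turn this list into a graph of bounded degree.

**Proposition 4.2.** *There is an ordered graph $F$ on $4m$ vertices, of maximum degree at most $\Delta_0+1$, with distinct vertices $a_1<\dots<a_m$ and $b_1,\dots,b_m$, such that:*

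*(a) every vertex at distance less than $k$ from $b_t$ comes after $a_t$;*

*(b) if $y$ maps $V(F)$ to a Euclidean unit sphere and every edge has length at most $\delta\le1$, then*
$$\frac1m\sum_{t=1}^m\|y(a_t)-y(b_t)\|^2\le9\kappa\delta+\frac2k.$$

*Proof.* For each $t$, create four vertices $a_t,b_t,a'_t,b'_t$, with labels $T_t^{\rm lo},T_t^{\rm hi},T_t^{\rm odd},T_t^{\rm even}$ respectively. Join $a'_t$ to $b'_t$. For each label, put an expander from Fact 2.1(e) on the vertices with that label. Order the vertices by the largest element of their label, breaking ties arbitrarily, and renumber so that $a_1<\dots<a_m$.

The labels of adjacent vertices are equal or interlace. In either case, for $j\ge2$, the $j$-th smallest element of one label is at least the $(j-1)$-st smallest element of the other. Hence a vertex within $k-1$ steps of $b_t$ has a label whose largest element is at least $\min T_t^{\rm hi}>\max T_t^{\rm lo}$. This proves (a).

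For (b), let $\psi(A)$ be the centroid of the points $y(w)$ over the vertices $w$ with label $A$, and let $\psi(A)=0$ if there are none. By Fact 2.1(e), the distances of the $4m$ points from their centroids sum to at most $4m\kappa\delta$. Replacing two points by their centroids changes their inner product by at most the sum of their two distances. Proposition 4.1 now gives
$$\frac1m\sum_t\langle y(a_t),y(b_t)\rangle\ge\frac1m\sum_t\langle y(a'_t),y(b'_t)\rangle-4\kappa\delta-\frac1k\ge1-\frac{\delta^2}2-4\kappa\delta-\frac1k.$$
The mean squared distance is thus at most $\delta^2+8\kappa\delta+2/k\le 9\kappa\delta+2/k$. ∎

For $w\in V(F)$, let $j(w)$ be the number of indices $t$ with $a_t<w$. Then $j$ is non-decreasing along the order, $j(a_t)=t-1$, and
$$j(w)\ge t\quad\text{whenever }\mathrm{dist}_F(w,b_t)<k.\tag{4.2}$$

## 5 Sparse Graphs That Need High Dimension

We shall run $N$ copies of $F$ side by side, with short edges. In low dimension, many pairs of copies are close to each other at $a_t$. By Proposition 4.2(b), they are typically still close at $b_t$, where an adversary joins them by long edges. Our graph contains every sequence of choices that the adversary could make. Property (4.2) keeps it sparse.

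### 5.1 Schedules

**Definition 5.1.** A *schedule* $\sigma$ on $[N]$ consists of partitions $\Pi_0,\dots,\Pi_m$ of $[N]$, each refining the next, and matchings $M_1,\dots,M_m$ on $[N]$, not necessarily perfect. Each pair of $M_t$ must lie within a block of $\Pi_t$. The *record* $\mathrm{rec}_\sigma(i,j)$ consists of the block of $\Pi_j$ that contains $i$, together with the restrictions to that block of $\Pi_0,\dots,\Pi_j$ and $M_1,\dots,M_j$.

For $j'\le j$, the index $i$ and the record $\mathrm{rec}_\sigma(i,j)$ determine $\mathrm{rec}_\sigma(i,j')$. We call the latter the *truncation* to level $j'$. If $ii'\in M_t$ and $t\le j$, then $\mathrm{rec}_\sigma(i,j)=\mathrm{rec}_\sigma(i',j)$, and this record contains the pair $ii'$ of $M_t$.

Let $G_\sigma$ be the graph on $V(F)\times[N]$ with

- a *short* edge between $(u,i)$ and $(w,i)$, for each edge $uw$ of $F$ and each $i$;
- a *long* edge between $(b_t,i)$ and $(b_t,i')$, for each $t$ and each $ii'\in M_t$.

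Its maximum degree is at most $\Delta_0+2$.

For a family $\Sigma$ of schedules, give the vertex $(w,i)$ of $G_\sigma$ the name $(w,i,\mathrm{rec}_\sigma(i,j(w)))$. Let $G(\Sigma)$ be the union of the graphs $G_\sigma$ over $\sigma\in\Sigma$, where vertices with the same name are identified. We call $i$ the *index* of the vertex. Order $G(\Sigma)$ by the first coordinate, breaking ties arbitrarily, and put $B=\Delta_0+3$.

**Proposition 5.1.** *Every vertex $z$ of $G(\Sigma)$ satisfies $|W_r(z)|\le B^r$ for $r<k$. If all partitions occurring in $\Sigma$ consist of a single block, then $|W_r(z)|\le NB^r$ for all $r$.*

*Proof.* Fix a schedule $\sigma\in\Sigma$ such that $G_\sigma$ contains $z$. Consider a path with at most $r$ edges from $z$ to its smallest vertex $z'$. Let $(w',i')$ be the first two coordinates of $z'$, and let $j'=j(w')$. Every vertex on the path has a record of level at least $j'$, which we may truncate to level $j'$. The truncation does not change along a short edge.

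Suppose that $r<k$, and that the path uses a long edge at $b_t$. Then $\mathrm{dist}_F(w',b_t)<k$, so $t\le j'$ by (4.2). Hence the truncation does not change along this edge either, and the truncation contains the pair of indices that the edge joins.

Two things follow. First, the record of $z'$ is the truncation of the record of $z$, so $z'$ is determined by $z$ and $(w',i')$. Second, every long edge on the path joins indices that are matched in the corresponding matching of $\sigma$. The first two coordinates therefore trace a walk in $G_\sigma$. Balls of radius $r$ in $G_\sigma$ have at most $B^r$ vertices, which proves the first claim.

If all partitions have a single block, then records do not depend on the index. The truncation is then constant along the path for every $r$, and $z'$ is again determined by $z$ and $(w',i')$. There are at most $B^r$ choices for $w'$ and $N$ choices for $i'$. ∎

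### 5.2 The Adversary

Consider the following game. The adversary first chooses $\Pi_0$. In round $t=1,\dots,m$ it is shown a coloring of $[N]$ with at most $Q$ colors, and it then chooses $\Pi_t$ and $M_t$. We call $\Sigma$ *$Q$-rich* if the adversary can always produce a schedule in $\Sigma$ such that, for every $t$, at least $N/4$ pairs of $M_t$ are monochromatic in the coloring of round $t$.

**Proposition 5.2.** *The following families are $Q$-rich.*

*(a) For $N=2Q$, the family $\Sigma_1$ of all schedules whose partitions consist of a single block.*

*(b) For $S=2^m$ and $N=2mSQ^S$, the family $\Sigma_2$ of all schedules whose blocks have size at most $S$.*

*The graph $G(\Sigma_1)$ has at most $4mN(N+1)^{Nm}$ vertices. The graph $G(\Sigma_2)$ has at most $C_kN^{S+1}$ vertices, where $C_k$ depends only on $k$.*

*Proof.* For (a), pair off indices of the same color. At most $Q=N/2$ indices are left over.

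For (b), start with singleton blocks, all of them *active*. At the start of round $t$, each active block has size $2^{t-1}$. Reading its elements in increasing order gives one of at most $Q^S$ color sequences. Pair off active blocks that have the same sequence. Merge the two blocks of each pair, and match their elements position by position. At most $Q^S$ blocks are left over, and these become inactive for good. At most $mSQ^S=N/2$ indices ever become inactive. Thus each $M_t$ has at least $N/4$ pairs, all of them monochromatic.

For the sizes, note that $\Sigma_1$ has at most $(N+1)^{Nm}$ members. In $\Sigma_2$, a record is a non-empty set of at most $S$ indices, together with one of a number of structures on that set which is bounded in terms of $k$. ∎

**Proposition 5.3.** *Let $\Sigma$ be $Q$-rich, let $0<\beta\le1$, and suppose that $k\ge128/\beta^2$. Let $y$ map $G(\Sigma)$ to the unit sphere of $\mathcal R^d$, so that short edges have length at most $\beta^2/(600\kappa)$ and long edges have length at least $\beta$. Then $(9/\beta)^d>Q$.*

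*Proof.* Suppose not. A maximal $\beta/4$-separated subset of the sphere has at most $(1+8/\beta)^d\le Q$ points. So we may partition the sphere into at most $Q$ cells of diameter at most $\beta/2$.

We play the game. Since $j(a_t)=t-1$, the name of $(a_t,i)$ is determined before round $t$. In that round, color $i$ by the cell containing the image of this vertex. Let $\sigma\in\Sigma$ be the schedule that the adversary produces, and write $y(w,i)$ for the restriction of $y$ to $G_\sigma$. Put
$$s_{t,i}=\|y(a_t,i)-y(b_t,i)\|.$$

For a monochromatic pair $ii'\in M_t$, the two images are at distance at most $\beta/2$ at $a_t$, and at distance at least $\beta$ at $b_t$. Hence $s_{t,i}+s_{t,i'}\ge\beta/2$, and so $s_{t,i}^2+s_{t,i'}^2\ge\beta^2/8$. There are at least $N/4$ such pairs for each $t$. Therefore
$$\frac1{mN}\sum_{t,i}s_{t,i}^2\ge\frac{\beta^2}{32}.$$
On the other hand, Proposition 4.2(b) applies to $y(\cdot,i)$ for each $i$. It bounds the same average by $9\beta^2/600+\beta^2/64<\beta^2/32$, a contradiction. ∎

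### 5.3 Choosing the Lengths

Let $H(\Sigma,L)$ be obtained from $G(\Sigma)$ by replacing each edge with a path of $L$ edges, and then adding a vertex $o$ adjacent to all other vertices. Give all internal vertices of each path the index of one chosen end of that path, and give $o$ the index 0. Write $i(v)$ for the index of $v$. The index is constant along the path of a short edge, and it changes exactly once along the path of a long edge.

**Proposition 5.4.** *Let $\Sigma$ be $Q$-rich, and let $H=H(\Sigma,L)$.*

*(a) If $k\ge128$ and $H$ is $(d,\epsilon)$-realizable for $\epsilon=\frac12(600\kappa L)^{-2}$, then $9^d>Q$.*

*(b) Let $D\ge1$ and $k\ge2048D^2$. Then $H$ has edge lengths taking two values, with a positive margin depending only on $D$ and $L$, such that a realization of distortion $D$ in $\mathcal R^d$ exists only if $(36D)^{d+1}>Q$.*

*Proof.* For (a), apply Definition 2.2 to $x_v=e_{i(v)}$, where $e_0,\dots,e_N$ are orthonormal. In the resulting configuration, an edge of $H$ has length at most $\sqrt{2\epsilon}$ if its ends have the same index, and at least $\sqrt{2-2\epsilon}$ otherwise. So the ends of a short edge of $G(\Sigma)$ are within $L\sqrt{2\epsilon}=1/(600\kappa)$ of each other. The ends of a long edge are at distance at least $\sqrt{2-2\epsilon}-L\sqrt{2\epsilon}\ge1$. Now use Proposition 5.3 with $\beta=1$.

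For (b), let $\beta=1/(4D)$ and $s=\beta^2/(600\kappa L)$. Take the edge lengths of the configuration $p_v=e_{i(v)}+se'_v$, where the $e'_v$ are further orthonormal vectors. These lengths are $\sqrt2\,s$ and $\sqrt{2+2s^2}\le2$. The configuration $(e_{i(v)})$ shows that they have margin $s^2/(1+s^2)$.

Let $q$ be a realization of distortion $D$ in $\mathcal R^d$, with $o$ pinned at the origin. Then $\|q_v\|\le2D$ for all $v$. Lift the points to the unit sphere of $\mathcal R^{d+1}$ by
$$y_v=\Big(\beta q_v;\ \sqrt{1-\beta^2\|q_v\|^2}\Big).$$
Since $\|\beta q_v\|\le1/2$, we have
$$\beta\|q_u-q_v\|\le\|y_u-y_v\|\le2\beta\|q_u-q_v\|.$$
For a short edge $uv$ of $G(\Sigma)$ we have $\|q_u-q_v\|\le\sqrt2\,sDL$, so $\|y_u-y_v\|\le sL=\beta^2/(600\kappa)$. For a long edge we have $\|q_u-q_v\|\ge\sqrt2-\sqrt2\,sDL\ge1$, so $\|y_u-y_v\|\ge\beta$. Proposition 5.3 completes the proof. ∎

### 5.4 Putting Everything Together

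*Proof of Theorems 1.1 and 1.3.* Write $\lambda=\lambda(f)$. Theorem 3.1 gives $\epsilon^*(f)\le72\lambda^2$, and trivially $\epsilon^*(f)\le2$. Corollary 3.1 shows that (a) implies (b) and (c), and clearly (b) implies (d). It remains to prove the lower bounds when $\lambda>0$.

Let $L=\lceil\ln(8B)/\lambda\rceil$. For each $k$, take $\Sigma_1$ with $Q=2^{k-1}$ and $N=2^k$. By Proposition 5.1, the order on $G(\Sigma_1)$ satisfies $|W_r(z)|\le(2B)^r$ for all $r\ge0$. Let $H_k=H(\Sigma_1,L)$. We claim that $H_k\in\mathcal W(f)$.

Order $H_k$ with $o$ first, then the vertices of $G(\Sigma_1)$, and then the internal vertices, consecutively along each path. A set $W_r(v)$ contains $o$ and at most $r+1$ internal vertices, all on the path that contains $v$. Each of its other members lies in $W_{\lfloor r/L\rfloor}(z)$, computed in $G(\Sigma_1)$. Here $z=v$ if $v$ is a vertex of $G(\Sigma_1)$, and otherwise $z$ is one of the two ends of the path that contains $v$. Thus
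$$|W_r(v)|\le r+2+2(2B)^{\lfloor r/L\rfloor}.$$
For $r<L$ this equals $r+4\le f(r)$. For $r\ge L$ we have $r+2\le f(r)/2$ and
$$2(2B)^{r/L}\le\tfrac12(8B)^{r/L}\le\tfrac12e^{\lambda r}\le\tfrac12f(r).$$
This proves the claim.

Letting $k\to\infty$ in Proposition 5.4(a) gives
$$\epsilon^*(f)\ge\tfrac12(600\kappa L)^{-2}\ge c\min\{1,\lambda^2\},$$
which proves Theorem 1.3.

Now fix $D$. By Proposition 5.4(b), for all large $k$ the graph $H_k$ has lengths of a fixed margin, and hence of bounded aspect ratio, for which distortion $D$ requires $d+1>(k-1)/\log_2(36D)$. Thus (c) and (d) both fail. Finally, by Propositions 4.1 and 5.2, the number $n$ of vertices of $H_k$ satisfies $\log^*n=O(k)$. So $d=\Omega(\log^*n)$. ∎

*Proof of Theorem 1.2.* We may assume that $g\ge1$. Fix $k$, and let $n$ be the number of vertices of $H(\Sigma_2,1)$. As $Q\to\infty$ we have $n\to\infty$, and Proposition 5.2 gives $\ln n\le C'_k\ln Q$ for a constant $C'_k$. Since $g(n)=o(\log n)$, we can choose $Q$ so large that
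$$\ln Q\ge k\,(g(n)+1).$$
Call the resulting graph $H'_k$.

Put $o$ first in the order. By Proposition 5.1, $\mathrm{wcol}_r(H'_k)\le B^r+1$ whenever $k>r$. For each $r$, only finitely many of the graphs $H'_k$ are not covered by this bound. By Fact 2.1(a), the class $\{H'_k:k\ge2\}$ has bounded expansion.

Fix $D$ and let $k\ge2048D^2$. With the lengths of Proposition 5.4(b), any realization of $H'_k$ of distortion $D$ in $\mathcal R^d$ satisfies
$$k(d+1)\ge(d+1)\ln(36D)>\ln Q\ge k\,(g(n)+1).$$
Hence $d>g(n)$. ∎

## 6 Conclusion

At bounded aspect ratio, a bound $f(r)\ge 6r$ on the weak coloring numbers guarantees approximate realizability in bounded dimension exactly when $\inf_r(\ln f(r))/r=0$. Below this threshold, a damped Cholesky factorization rounds the SDP, and a fixed margin of strict feasibility makes the result exact. Above it, the dimension is unbounded, and no single $o(\log n)$ bound covers all classes of bounded expansion.

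These results have three limits. First, the threshold concerns the full classes $\mathcal W(f)$, and a particular class of exponential growth may behave better. Our hard graphs have unbounded degree, so they do not bear on the bounded-degree question of Jain and Tu [14]. Second, our algorithm takes the vertex orders as input. Third, we have not shown that $\log^*n$ is the true order of growth when $f$ is exponential. It would also be interesting to know whether bounded dimension suffices for every hereditary class with strongly sublinear separators.

## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC Learning Implies Finite Littlestone Dimension. *Proc. 51st STOC*, 2019.

[2] Y. Bartal, B. Recht, L. J. Schulman. Dimensionality Reduction: Beyond the Johnson–Lindenstrauss Bound. *Proc. 22nd SODA*, 2011.

[3] A. I. Barvinok. Problems of Distance Geometry and Convex Properties of Quadratic Maps. *Disc. Comput. Geom.* 13:189–202, 1995.

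[4] M. Belk. Realizability of Graphs in Three Dimensions. *Disc. Comput. Geom.* 37:139–162, 2007.

[5] M. Belk, R. Connelly. Realizability of Graphs. *Disc. Comput. Geom.* 37:125–137, 2007.

[6] M. Bun. *New Separations in the Complexity of Differential Privacy.* Ph.D. Thesis, Harvard University, 2016.

[7] B. Descartes. Solution to Advanced Problem No. 4526. *Amer. Math. Monthly* 61:352, 1954.

[8] Z. Dvořák, J. Pekárek, T. Ueckerdt, Y. Yuditsky. Weak Coloring Numbers of Intersection Graphs. *Proc. 38th SoCG*, 2022.

[9] P. Erdős, R. Rado. Combinatorial Theorems on Classifications of Subsets of a Given Set. *Proc. London Math. Soc.* (3) 2:417–439, 1952.

[10] L.-A. Gottlieb, R. Krauthgamer. A Nonlinear Approach to Dimension Reduction. *Disc. Comput. Geom.* 54:291–315, 2015.

[11] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities* (2nd Edition). Cambridge University Press, 1952.

[12] S. Hoory, N. Linial, A. Wigderson. Expander Graphs and Their Applications. *Bull. AMS* 43:439–561, 2006.

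[13] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, S. Siebertz. On the Generalised Colouring Numbers of Graphs That Exclude a Fixed Minor. *European J. Combin.* 66:129–144, 2017.

[14] V. Jain, D. Tu. On Graphically Local Versions of Metric Embeddings. arXiv:2608.15779, 2026.

[15] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz Mappings into a Hilbert Space. *Contemp. Math.* 26:189–206, 1984.

[16] N. J. Kalton. Coarse and Uniform Embeddings into Reflexive Spaces. *Q. J. Math.* 58:393–414, 2007.

[17] H. A. Kierstead, D. Yang. Orderings on Graphs and Game Coloring Number. *Order* 20:255–264, 2003.

[18] M. Laurent, A. Varvitsiotis. A New Graph Parameter Related to Bounded Rank Positive Semidefinite Matrix Completions. *Math. Program.* 145:291–325, 2014.

[19] J. Nešetřil, P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms.* Springer, 2012.

[20] R. Oba, S. Tanigawa. Super Stable Tensegrities and the Colin de Verdière Number $\nu$. arXiv:2212.04556.

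[21] G. Schechtman, A. Shraibman. Lower Bounds for Local Versions of Dimension Reductions. *Disc. Comput. Geom.* 41:273–283, 2009.

[22] I. J. Schoenberg. Metric Spaces and Positive Definite Functions. *Trans. AMS* 44:522–536, 1938.

[23] A. M.-C. So, Y. Ye. A Semidefinite Programming Approach to Tensegrity Theory and Realizability of Graphs. *Proc. 17th SODA*, 2006.

[24] J.-L. Tu. Remarks on Yu's "Property A" for Discrete Metric Spaces and Groups. *Bull. Soc. Math. France* 129:115–139, 2001.

[25] X. Zhu. Colouring Graphs with Bounded Generalized Colouring Number. *Disc. Math.* 309:5562–5568, 2009.
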